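\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bK}{\mathbf K}
\newcommand{\cH}{\mathcal H}
\newcommand{\ii}{\mathrm i}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Marginal constraints for sum-of-squares densities:\\ rigidity, sharp rates and a remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ambiguity sets of sum-of-squares polynomial densities have been proposed as a tractable model for Fr\'echet problems, in which the marginal distributions are known and the copula is not. We ask which dependence structures these sets can express. If the marginals are matched exactly, the answer is independence and nothing else. If they may be missed by $\epsilon$, we prove that for smooth non-degenerate problems on a box and densities of degree $2r$, the error in the worst-case expectation has the exact order $1/(1+r^2\epsilon^{1/r})$ in the range $\epsilon\le\epsilon_0/r^2$. For heavy tails the rigidity survives the passage to infinite degree. A coupling of continuous marginals is a limit of sum-of-squares densities if and only if every coordinate with a moment-indeterminate marginal is independent of the others. For lognormal marginals, the largest distance from independence over all degrees is $\exp(-(v+o(1))\sqrt{2\log(1/\epsilon)})$, where $v$ is the second smallest scale parameter. On a box, one additional scalar variable per coordinate restores exact marginal matching with the optimal rate of convergence.
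\end{abstract}

\noindent{\bf Keywords:} distributionally robust optimization, sum-of-squares polynomials, Fr\'echet problem, indeterminate moment problem

\noindent{\bf AMS classification:} 90C22, 90C15, 44A60, 49Q22

\section{Introduction}
Since the work of Hoeffding and Fr\'echet, bounds on expectations under known marginals and unknown dependence have become a standard tool of probability and risk management \cite{MFE}. Given distributions $\mu_1,\ldots,\mu_m$ on $\R$, $m\ge2$, and a cost $f$, one seeks
\begin{equation}\label{eq:frechet}
\val:=\sup_{\PP\in\Pi}\E_\PP f(z),
\end{equation}
where $\Pi$ is the set of all couplings of the $\mu_i$. The extremal couplings are typically singular. To exclude such distributions, de Klerk, Kuhn and Postek \cite{dKKP} introduced ambiguity sets whose members have a sum-of-squares (SOS) density $h$ of bounded degree with respect to a reference measure $\mu$, building on a hierarchy of Lasserre \cite{Las11}. They observed that for $\mu=\mu_1\otimes\cdots\otimes\mu_m$ the marginal constraints become finitely many linear equations in the coefficients of $h$. This yields a semidefinite program (SDP) for~\eqref{eq:frechet}, which they applied to a risk aggregation problem with lognormal losses.

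SOS densities can approximate any distribution on the support of a compactly supported $\mu$, so one would expect these SDPs to approach $\val$ as the degree grows. The convergence analysis in \cite{dKKP}, however, concerns finitely many constraints, each satisfied approximately. It leaves a basic question untouched: \emph{which copulas can an SOS density express once its marginals are prescribed?}

To make the question quantitative, let $\Sigma[z]_r$ be the cone of SOS polynomials of degree at most $2r$, and let $\|\cdot\|_1$ be the norm of $L^1(\mu)$. Write $\mu_{-i}$ for the product of the $\mu_j$ with $j\ne i$. The $i$-th marginal of $h\cdot d\mu$ has the $\mu_i$-density $h_i(z_i):=\int h(z)\,d\mu_{-i}(z_{-i})$. We study the ambiguity set with densities
\begin{equation}\label{eq:H}
\cH_{r,\epsilon}:=\Big\{h\in\Sigma[z]_r\;:\;\int h\,d\mu=1,\quad \|h_i-1\|_1\le\epsilon\ \ \forall i=1,\ldots,m\Big\}
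\end{equation}
through its worst-case expectation and its radius,
\[
\val_{r,\epsilon}:=\sup_{h\in\cH_{r,\epsilon}}\int fh\,d\mu,\qquad
\Delta_{r,\epsilon}:=\sup_{h\in\cH_{r,\epsilon}}\|h-1\|_1 .
\]
The model of \cite[\S6]{dKKP} is the case $\epsilon=0$. We assume throughout that each $\mu_i$ has infinite support and finite moments of all orders. Our contributions are the following.
\begin{itemize}
\item[\em (i)] \emph{Rigidity:} The set $\cH_{r,0}$ contains only the constant $1$. The collapse is very sensitive to rounding: for fixed $r\ge2$, the radius $\Delta_{r,\epsilon}$ has the exact order $\epsilon^{1/(2r)}$ (Theorem~\ref{thm:rigid}).
\item[\em (ii)] \emph{Sharp trade-off:} For smooth non-degenerate problems on a box, $\val-\val_{r,\epsilon}$ has the exact order $1/(1+r^2\epsilon^{1/r})$, uniformly in $r$ and $\epsilon\le\epsilon_0/r^2$ (Theorem~\ref{thm:trade}). An exponentially small tolerance therefore costs only a constant factor, whereas the tolerance $r^{-2r}$ destroys convergence.
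\item[\em (iii)] \emph{A remedy:} On a box, adding nonnegative multiples of $1-z_i^{2r}$ to the density gives an SDP with exact marginals that converges at the best rate possible for polynomial densities (Theorem~\ref{thm:repair}).
\item[\em (iv)] \emph{Heavy tails:} We characterize the couplings that are limits of SOS densities of unbounded degree in terms of moment determinacy (Theorem~\ref{thm:dicho}). For lognormal marginals only independence survives, and we determine $\sup_r\Delta_{r,\epsilon}$ up to a factor $O(\sqrt{\log(1/\epsilon)})$ (Theorem~\ref{thm:logn}).
\end{itemize}

Without marginal constraints, Lasserre's measure-based hierarchy is well understood. Its rate on a box is $\Theta(1/r^2)$ \cite{dKL20}; see \cite{LS} for an overview, \cite{dKL19} for finitely many moment constraints, and \cite{GKK} for the Gaussian measure. Slot and Wiedmer \cite{SW} showed that it fails to converge for the weights $\exp(-|x|^\alpha)$, $\alpha<1$, because derivatives of the densities are bounded independently of the degree. Theorem~\ref{thm:dicho} is related in spirit. It applies to every indeterminate marginal without atoms, and it shows that in the limit no dependence at all remains.

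The closest precedent for (i) that we know is due to Amorese and Lahijanian \cite{AL}. They observe that normalizing an SOS conditional density forces a feature vector to lie on a sphere. For polynomial features, the identity $\cH_{r,0}=\{1\}$ is a short step from this observation, and our main results are the quantitative and the degree-free statements. Approximately normalized SOS kernels on the cube are constructed in \cite{GdKV}, with logarithmic losses in the degree and without marginal constraints. Bernstein copulas \cite{SS} have exact uniform marginals but need only be nonnegative on the cube. At degree $r$ their approximation of the comonotone copula loses order $1/r$ in correlation \cite{Baker}. The moment hierarchy for optimal transport in \cite{MN} relaxes~\eqref{eq:frechet} and does not produce densities.

Our proofs borrow three ideas. The marginal-preserving smoothing of Section~\ref{sec:smooth} is due to Bindini and De Pascale \cite{BDP}; see also \cite{Lewin}. The use of second-order properties of dual potentials to bound a regularization error from both sides follows Carlier, Pegon and Tamanini \cite{CPT}. The perturbation by high powers $z_i^{2r}$ goes back to Lasserre and Netzer \cite{LN}.

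Section~\ref{sec:rigid} treats fixed degrees. Section~\ref{sec:box} establishes the trade-off on a box, and Section~\ref{sec:repair} presents the remedy. Section~\ref{sec:tails} deals with unbounded marginals. Section~\ref{sec:risk} revisits the risk aggregation example of \cite{dKKP}, and Section~\ref{sec:concl} concludes.

\section{Rigidity of marginal matching at a fixed degree}\label{sec:rigid}
Below, $c$ and $C$ denote positive constants that may change from line to line. A \emph{density} is a function that is nonnegative on the support of $\mu$ and has $\mu$-integral one.

Let $h=\sum_{j=1}^Jq_j^2$ be an SOS density. Fix a coordinate $i$, and write $z=(x,y)$ with $x=z_i$ and $y=z_{-i}$. We associate with $h$ the Hilbert-space-valued polynomial
\[
Q(x):=\big(q_j(x,\cdot)\big)_{j=1}^J\in L^2(\mu_{-i};\mathbb C^J),\qquad x\in\mathbb C.
\]
It satisfies $\|Q(x)\|^2=h_i(x)$ for \emph{all} real $x$, including those outside the support of $\mu_i$. This is the source of all our negative results. We measure the dependence of $h$ on $z_i$ by $\delta_i(h):=\|h-h|_{z_i=0}\|_1$. For a set $I$ of indices, $A_Ih$ denotes the function obtained by integrating out the $z_i$, $i\in I$, against the $\mu_i$.

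\begin{lemma}\label{lem:delta}
We have $\|h-A_Ih\|_1\le2\sum_{i\in I}\delta_i(h)$. Moreover, for every $a\in(0,\infty]$,
\begin{equation}\label{eq:delta}
\delta_i(h)\le\int_{|x|\le a}\|Q(x)-Q(0)\|\big(\|Q(x)\|+\|Q(0)\|\big)d\mu_i+\int_{|x|>a}\big(h_i(x)+h_i(0)\big)d\mu_i .
\end{equation}
\end{lemma}
\begin{proof}
The operator $A_{\{i\}}$ is a contraction of $L^1(\mu)$ that fixes $h|_{z_i=0}$. Hence $\|h-A_{\{i\}}h\|_1\le2\delta_i(h)$, and the first claim follows by telescoping. For $|x|\le a$, factor $q_j(x,y)^2-q_j(0,y)^2$ and apply the Cauchy--Schwarz inequality in $(j,y)$. For $|x|>a$, use the triangle inequality.
\end{proof}

The next lemma shows how a small tolerance can be converted into a much larger dependence.

\begin{lemma}\label{lem:example}
Let $r\ge2$ and $0<\epsilon\le1$. Let $\xi$ and $\zeta$ be two different coordinates of $z$, standardized to have mean $0$ and variance $1$ under $\mu$. Set $M:=\max\{\|\xi\|_{L^{2r}(\mu)},\|\zeta\|_{L^{2r}(\mu)}\}$ and $\theta:=\epsilon^{1/(2r)}/M$. Then
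\[
\Delta_{r,\epsilon}\ge\tfrac15\big(2\theta\|\xi\|_1\|\zeta\|_1-4\theta^2-4\epsilon\big).
\]
\end{lemma}
\begin{proof}
The univariate polynomial $s(t)=1-t^2+t^{2r}$ is nonnegative and hence SOS. Put
\[
h:=\frac{(1+\theta\xi\zeta)^2+s(\theta\xi)+s(\theta\zeta)}{N},\qquad N:=3-\theta^2+\theta^{2r}\E_\mu[\xi^{2r}+\zeta^{2r}].
\]
Since $M\ge1$, we have $\theta\le1$ and $2\le N\le5$. Expanding the numerator gives
\[
N(h-1)=2\theta\xi\zeta+\theta^2(\xi^2-1)(\zeta^2-1)+\theta^{2r}(\xi^{2r}-\E_\mu\xi^{2r})+\theta^{2r}(\zeta^{2r}-\E_\mu\zeta^{2r}).
\]
The first two terms have vanishing marginals. Each of the last two has mean zero and $L^1$-norm at most $2\epsilon$. Thus $h\in\cH_{r,\epsilon}$, and the bound follows from the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:rigid}
For every $r$ we have $\cH_{r,0}=\{1\}$. For every $r\ge2$ there are $c,C,\epsilon_0>0$, depending on $r$ and $\mu$, such that
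\[
c\,\epsilon^{1/(2r)}\le\Delta_{r,\epsilon}\le C\,\epsilon^{1/(2r)}\qquad\forall\epsilon\in[0,\epsilon_0].
\]
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:example}. For the upper bound, let $r\ge1$, $0<\epsilon\le1$ and $h\in\cH_{r,\epsilon}$. As $\mu_i$ has infinite support, $\|\cdot\|_1$ is a norm on the polynomials in $z_i$ of degree at most $2r$. Therefore $|h_i(x)-1|\le C\epsilon\max\{1,|x|\}^{2r}$ on $\R$. With $R:=\epsilon^{-1/(2r)}$, this gives $\|Q(Rt)\|\le C$ for $t\in[-1,1]$.

Lagrange interpolation at $r+1$ fixed nodes now shows that the coefficient of $x^k$ in $Q(x)$ has norm at most $CR^{-k}$. Hence $\|Q(x)-Q(0)\|\le CR^{-1}\max\{1,|x|\}^r$ and $\|Q(x)\|\le C\max\{1,|x|\}^r$. Lemma~\ref{lem:delta} with $a=\infty$ and $I=\{1,\ldots,m\}$ yields $\|h-1\|_1\le C/R$. Letting $\epsilon\downarrow0$ proves the first claim.
\end{proof}

In particular, for $r\ge1$ the SDP with exact marginals has no strictly feasible point, which is the situation in which H\"older error bounds arise \cite{Sturm}. The effect is visible at ordinary precision. For uniform marginals, $r=5$ and $\epsilon=10^{-8}$, the density of Lemma~\ref{lem:example} gives $\xi\zeta$ the expectation $2\theta/N\approx0.078$.

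\section{The trade-off between degree and tolerance on a box}\label{sec:box}
In this section and the next, $\mu$ is concentrated on $\bK=[-1,1]^m$. We use the following assumptions.
\begin{itemize}
\item[(A1)] We have $f\in C^2(\bK)$, and each $\mu_i$ has a Lebesgue density bounded above by $\Lambda$.
\item[(A2)] The Lebesgue densities of $\mu_1$ and $\mu_2$ are bounded below by $1/\Lambda$ on $[-1,1]$, and $\partial_1\partial_2f$ has no zero in $\bK$.
\end{itemize}
For example, both hold for uniform marginals and any quadratic cost that contains the monomial $z_1z_2$. Some condition on $f$ is needed for a lower bound, since the copula is irrelevant if $f$ is separable.

\begin{theorem}\label{thm:trade}
Under (A1) and (A2) there are $c,C,\epsilon_0>0$, depending only on $f$ and $\mu$, such that
\[
\frac{c}{1+r^2\epsilon^{1/r}}\le\val-\val_{r,\epsilon}\le\frac{C}{1+r^2\epsilon^{1/r}}\qquad\forall r\ge1,\ \ 0\le\epsilon\le\epsilon_0r^{-2}.
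\]
The upper bound requires only (A1) and holds for all $\epsilon\in[0,1]$.
\end{theorem}

Table~\ref{tab:rates} lists the resulting regimes. The mechanism is that a tolerance $\epsilon$ keeps $h_i$ bounded on an interval of length about $\epsilon^{-1/(2r)}$. On such an interval, a polynomial of degree $r$ can resolve only frequencies up to about $r\epsilon^{1/(2r)}$.

\begin{table}[h!]
\centering
\caption{Rates of convergence under (A1) and (A2) as $r\to\infty$.}\label{tab:rates}
\begin{tabular}{|c|c|}\hline
tolerance & $\val-\val_{r,\epsilon}$\\ \hline
$\epsilon=e^{-\alpha r}$, $\alpha>0$ & $\Theta(r^{-2})$\\
$\epsilon=r^{-\alpha r}$, $0<\alpha<2$ & $\Theta(r^{\alpha-2})$\\
$0\le\epsilon\le r^{-2r}$ & $\Theta(1)$\\ \hline
\end{tabular}
\end{table}

Both bounds use Kantorovich duality \cite{Kellerer}. For continuous $f$ the supremum in~\eqref{eq:frechet} is attained, and there are continuous functions $\phi_i$ on $[-1,1]$ with
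\begin{equation}\label{eq:dual}
S(z):=\sum_{i=1}^m\phi_i(z_i)-f(z)\ge0\ \text{ on }\bK,\qquad\sum_{i=1}^m\int\phi_i\,d\mu_i=\val.
\end{equation}
Consequently $S=0$ almost surely under every optimal coupling.

\subsection{Smoothing a coupling}\label{sec:smooth}
We apply the construction of \cite{BDP} with a band-limited kernel. Define
\[
\psi(t):=\frac1{\sqrt{2\pi}}\int_{-1}^1\cos(\pi\omega/2)e^{\ii t\omega}d\omega,\qquad k(t):=\Omega\,\psi(\Omega t)^2,\qquad\Omega\ge1.
\]
The function $\psi$ is entire, and it is real and even on $\R$. By Plancherel's theorem, $k$ is a probability density on $\R$ with variance $\pi^2/(4\Omega^2)$.

Let $Z\sim\PP\in\Pi$ and $T=Z+U$, where the $U_i$ have density $k$ and are independent of each other and of $Z$. Then $T_i$ has the density $\rho_i(t)=\int k(t-x)\,d\mu_i(x)$. This is positive because the support of $\mu_i$ has a finite accumulation point and the zeros of $\psi$ are isolated. Given $(Z,T)$, draw $Z'_1,\ldots,Z'_m$ independently from the distributions $k(T_i-x)\,d\mu_i(x)/\rho_i(T_i)$. The vector $Z'$ has the $\mu$-density
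\begin{equation}\label{eq:smooth}
H(z)=\E\prod_{i=1}^m\frac{k(T_i-z_i)}{\rho_i(T_i)},\qquad\text{and}\qquad H_i(x)=\int k(t-x)\,dt=1\quad\forall x\in\R.
\end{equation}
Given $T_i$, the variables $Z_i$ and $Z_i'$ are independent and identically distributed. With $U'_i:=T_i-Z'_i$, the pairs $(Z_i,U_i)$ and $(Z'_i,U'_i)$ are therefore exchangeable, and
\begin{equation}\label{eq:move}
\E(Z_i-Z'_i)^2\le4\E U_i^2=\pi^2/\Omega^2.
\end{equation}
So far we have not used that the supports are bounded.

\begin{lemma}\label{lem:second}
If (A1) holds and $\PP$ is optimal in~\eqref{eq:frechet}, then $\val-\int fH\,d\mu\le C/\Omega^2$.
\end{lemma}
\begin{proof}
Let $L$ bound the norms of the gradient and the Hessian of $f$. By Taylor's theorem and~\eqref{eq:move}, it suffices to show that $\E[\partial_if(Z)(Z_i-Z_i')]\le C/\Omega^2$ for each $i$.

If $S(z)=0$ and $x\in[-1,1]$, then
\[
\phi_i(x)-\phi_i(z_i)\ge f(x,z_{-i})-f(z)\ge\partial_if(z)(x-z_i)-\tfrac L2(x-z_i)^2.
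\]
Set $b(s):=\E[\partial_if(Z)\mid Z_i=s]$. Conditioning gives $\phi_i(x)-\phi_i(s)\ge b(s)(x-s)-\frac L2(x-s)^2$ for $\mu_i$-almost every $s$ and all $x$. Adding the same inequality with $x$ and $s$ interchanged shows that $b(x)+Lx$ is nondecreasing on a set of full measure. It thus agrees $\mu_i$-almost everywhere with a nondecreasing right-continuous function $B$ on $\R$ with $|B|\le2L$.

The law of $Z_i'$ given $Z$ depends only on $Z_i$. By exchangeability,
\begin{align*}
\E[\partial_if(Z)(Z_i-Z_i')]&=\tfrac12\E\big[(b(Z_i)-b(Z_i'))(Z_i-Z_i')\big]\\
&\le\tfrac12\int\E\big[|Z_i-Z_i'|\,\mathbf 1_{\{s\text{ lies between }Z_i\text{ and }Z_i'\}}\big]\,dB(s).
\end{align*}
If $|U_i|\ge|U_i'|$ and $s$ lies between $Z_i$ and $Z_i'$, then $|Z_i-Z_i'|$ and $|Z_i-s|$ are both at most $2|U_i|$. By symmetry and the independence of $Z_i$ and $U_i$, the last expectation is at most
\[
4\E\big[|U_i|\,\mathbf 1_{\{|Z_i-s|\le2|U_i|\}}\big]\le16\Lambda\,\E U_i^2 .
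\]
Since $dB$ has total mass at most $4L$, the claim follows.
\end{proof}

\subsection{From band-limited functions to sums of squares}
We now replace $H$ by an SOS polynomial whose entire marginal error is carried by the monomials $z_i^{2r}$. No regularity of the $\mu_i$ is required.

\begin{lemma}\label{lem:sos}
There are constants $c_m\in(0,1]$ and $C_m$, depending only on $m$, with the following property. Let $r\ge1$ and $0<\epsilon\le1$ be such that $\Omega:=c_mr\epsilon^{1/(2r)}\ge1$, and set $\tau:=\epsilon/r^2$. Then for every $\PP\in\Pi$ there are $g\in\Sigma[z]_r$ and $a_1,\ldots,a_m\ge1$ with
\[
g_i(x)=a_i+\tau x^{2r}\quad\forall x\in\R,\ \forall i,\qquad\text{and}\qquad\|g-H\|_1\le C_m/r^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: removing small denominators.} Let $\mathbf T:=\{t\in\R^m:\rho_i(t_i)\ge r^{-3}\ \forall i\}$. Since $\E T_i^2\le1+\pi^2/4<4$, the probability that $\rho_i(T_i)<r^{-3}$ is at most $\Pr(|T_i|>r)+2r\cdot r^{-3}\le6/r^2$. Let $w$ be the law of $T$ multiplied by $\mathbf 1_{\mathbf T}(t)/\prod_i\rho_i(t_i)$. Its total mass is at most $r^{3m}$. Put
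\[
q_t(z):=\prod_{i=1}^m\sqrt\Omega\,\psi(\Omega(t_i-z_i)),\qquad G(z):=\int q_t(z)^2\,dw(t).
\]
Then $0\le G\le H$, so $G_i\le1$ on $\R$. Moreover, $\|H-G\|_1=\Pr(T\notin\mathbf T)\le6m/r^2$.

\emph{Step 2: Taylor truncation.} The function $q_t$ is an integral of the exponentials $e^{-\ii\Omega\omega^\top z}$, $\omega\in[-1,1]^m$, against a complex measure of total variation at most $\Omega^{m/2}$. Let $\tilde q_t$ be its Taylor polynomial at $0$ of total degree $r-1$. The corresponding remainder of $e^{\ii u}$ is at most $|u|^r/r!\le(e|u|/r)^r$ for real $u$. Hence
\[
|q_t(z)-\tilde q_t(z)|\le\Omega^{m/2}\big(em\Omega\|z\|_\infty/r\big)^r\qquad\forall z\in\R^m.
\]
The polynomial $\tilde G:=\int\tilde q_t^2\,dw(t)$ has a positive semidefinite Gram matrix, so $\tilde G\in\Sigma[z]_r$. Minkowski's inequality in $L^2(w)$ and $\Omega\le r$ give
\begin{equation}\label{eq:gamma}
\big|\tilde G(z)^{1/2}-G(z)^{1/2}\big|\le\gamma\|z\|_\infty^r,\qquad\gamma:=r^{2m}(emc_m)^r\sqrt\epsilon .
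\end{equation}
We fix $c_m$ so small that $r^{4m}(emc_m)^{2r}\le1/(2r^4)$ for all $r\ge1$. Then $\gamma\le r^{-2}$ and $(1+r^2)\gamma^2\le\tau$. In particular, $\|\tilde G-G\|_1\le\gamma(2+\gamma)\le3/r^2$.

\emph{Step 3: filling up the marginals.} By~\eqref{eq:gamma} and Minkowski's inequality in $L^2(\mu_{-i})$, every real $x$ satisfies
\[
\tilde G_i(x)\le\big(1+\gamma\max\{1,|x|\}^r\big)^2\le1+r^{-2}+(1+r^2)\gamma^2(1+x^{2r})\le1+2r^{-2}+\tau x^{2r}.
\]
The univariate polynomial $s_i(x):=1+2r^{-2}+\tau x^{2r}-\tilde G_i(x)$ is thus nonnegative on $\R$ and hence SOS. Since $\int\tilde G\,d\mu\ge1-(6m+3)/r^2$, we have $\int s_i\,d\mu_i\le(6m+6)/r^2$. The polynomial $g(z):=\tilde G(z)+\sum_is_i(z_i)$ now has the stated properties, with $a_i=1+2r^{-2}+\sum_{j\ne i}\int s_j\,d\mu_j$.
\end{proof}

\subsection{An uncertainty principle}
The lower bound rests on two facts. A polynomial density with bounded marginals cannot vary quickly, and a slowly varying density cannot concentrate near the zeros of $S$. Neither fact uses the SOS structure.

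\begin{lemma}\label{lem:bern}
Let $R\ge1$, and let $h$ be a polynomial of degree at most $2r$. Suppose that $h(x,y)\ge0$ and $h_i(x)\le B$ for all $|x|\le R$ and $y\in[-1,1]^{m-1}$. Then, for every $\eta>0$,
\[
\int\Big(\partial_x\sqrt{h(x,y)+\eta}\Big)^2d\mu_{-i}(y)\le\frac{Br^2}{R^2-x^2}\qquad\forall x\in(-R,R).
\]
\end{lemma}
\begin{proof}
Fix $y$, and let $p(\vartheta):=h(R\cos\vartheta,y)$. By the Fej\'er--Riesz theorem, $p=|u|^2$ for some $u(\vartheta)=\sum_{|j|\le r}u_je^{\ii j\vartheta}$. M.~Riesz's interpolation formula \cite[Ch.~X, \S3]{Zyg} states that $u'(\vartheta)=\sum_{j=1}^{2r}\lambda_ju(\vartheta+\vartheta_j)$, where the real numbers $\lambda_j,\vartheta_j$ depend only on $r$ and $\sum_j|\lambda_j|=r$. Therefore
\[
\frac{p'(\vartheta)^2}{4(p(\vartheta)+\eta)}\le|u'(\vartheta)|^2\le r\sum_{j=1}^{2r}|\lambda_j|\,p(\vartheta+\vartheta_j).
\]
The integral of the right-hand side over $y$ is at most $Br^2$. Finally, $(dx/d\vartheta)^2=R^2-x^2$.
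\end{proof}

\begin{lemma}\label{lem:uncert}
Assume (A1) and (A2). Let $h$ be a density that satisfies the hypotheses of Lemma~\ref{lem:bern} for $i=1,2$, and suppose that $\|h_i-1\|_1\le\epsilon\le1/8$ for all $i$. Then
\[
\val-\int fh\,d\mu\ge\frac{c}{1+r^2/R^2}-C\epsilon,
\]
where $c$ and $C$ depend only on $f$, $\mu$ and $B$.
\end{lemma}
\begin{proof}
By~\eqref{eq:dual}, we have $\val-\int fh\,d\mu\ge\int Sh\,d\mu-C\epsilon$. It remains to bound $\int Sh\,d\mu$ from below.

Let $\varsigma\in\{\pm1\}$ be the sign of $\partial_1\partial_2f$, let $\kappa:=\min_\bK|\partial_1\partial_2f|$, and set $d:=(1,-\varsigma,0,\ldots,0)$. Take $z$ and $z'=z+td$ in $\bK$, and let $\bar z,\bar z'$ be the points obtained by exchanging their second coordinates. The potentials cancel, and so
\[
S(z)+S(z')=S(\bar z)+S(\bar z')+f(\bar z)+f(\bar z')-f(z)-f(z')\ge\kappa t^2.
\]
On any maximal segment in $\bK$ with direction $d$, we thus have $S(z+td)\ge\frac\kappa2(t-t_0)^2$, where $t_0$ minimizes $S$ on the segment.

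Fix $\chi\in C_c^1(-1,1)$ with $0\le\chi\le1$ and $\mu_i(\{\chi\ne1\})\le1/8$ for $i=1,2$. For $0<\eta\le1$, put $u:=\chi(z_1)\chi(z_2)\sqrt{h+\eta}$. As $u$ vanishes at both ends of each segment, integration by parts gives
\[
\int u^2dt=-2\int(t-t_0)\,u\,\partial_du\,dt\le\sqrt{8/\kappa}\int\sqrt S\,|u|\,|\partial_du|\,dt .
\]
Let $d\nu:=dz_1\,dz_2\prod_{j\ge3}d\mu_j$ on $\bK$. Integrating over all segments and applying the Cauchy--Schwarz inequality, we obtain
\[
\Big(\int u^2d\nu\Big)^2\le\frac8\kappa\int Su^2d\nu\int(\partial_du)^2d\nu .
\]
The measures $\nu$ and $\mu$ agree up to a factor $\Lambda^2$. We have $\int u^2d\mu\ge1-2(1/8+\epsilon)\ge1/2$. On the support of $\chi$ we have $R^2-x^2\ge cR^2$, so Lemma~\ref{lem:bern} gives $\int(\partial_du)^2d\mu\le C(1+r^2/R^2)$. Hence $\int S(h+\eta)\,d\mu\ge c/(1+r^2/R^2)$, and we let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade}}
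For the upper bound, let $\Omega=c_mr\epsilon^{1/(2r)}$. If $\Omega<1$, the density $h=1$ suffices. Otherwise, apply Lemma~\ref{lem:sos} to an optimal coupling, and set $h:=g/N$ with $N:=\int g\,d\mu\ge1$. Then $\|h-H\|_1\le2C_m/r^2$, and
\begin{equation}\label{eq:uniform}
|h_i(x)-1|=\frac\tau N\Big|x^{2r}-\int z_i^{2r}d\mu_i\Big|\le\epsilon\qquad\forall x\in[-1,1].
\end{equation}
Thus $h\in\cH_{r,\epsilon}$. Lemma~\ref{lem:second} and $\Omega\le r$ give $\val-\int fh\,d\mu\le C/\Omega^2$, as required.

For the lower bound, take $\epsilon_0\le1/8$, $0<\epsilon\le\epsilon_0/r^2$ and $h\in\cH_{r,\epsilon}$. For $i=1,2$ we have $\int_{-1}^1|h_i-1|\,dx\le\Lambda\epsilon$. Expand $h_i-1$ in Legendre polynomials $P_j$, $j\le2r$. These satisfy $|P_j|\le1$ on $[-1,1]$ and $|P_j(x)|\le(2|x|)^j$ for $|x|\ge1$. The $j$-th coefficient is therefore at most $(j+\frac12)\Lambda\epsilon$ in absolute value, and
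\[
|h_i(x)-1|\le\begin{cases}5r^2\Lambda\epsilon&\text{if }|x|\le1,\\5r^2\Lambda\epsilon(2|x|)^{2r}&\text{if }|x|\ge1.\end{cases}
\]
It follows that $h_i\le B:=1+5\Lambda$ on $[-R,R]$ for $R:=\max\{1,\epsilon^{-1/(2r)}/8\}$. Since $h$ is nonnegative on all of $\R^m$, Lemma~\ref{lem:uncert} applies and yields
\[
\val-\val_{r,\epsilon}\ge\frac{c}{1+64r^2\epsilon^{1/r}}-C\epsilon .
\]
As $\epsilon\le2\epsilon_0/(1+r^2\epsilon^{1/r})$, the last term is absorbed if $\epsilon_0$ is small. The case $\epsilon=0$ follows on letting $\epsilon\downarrow0$, because $\val_{r,0}\le\val_{r,\epsilon}$.\qed

\medskip
By~\eqref{eq:uniform}, Theorem~\ref{thm:trade} remains true if the tolerance in~\eqref{eq:H} is measured in $L^2(\mu_i)$ or in the supremum norm on $[-1,1]$. Both variants are SDP-representable.

\section{A semidefinite hierarchy with exact marginals}\label{sec:repair}
Lemma~\ref{lem:sos} identifies what the SOS cone is missing. Define
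\[
\cH_r^\sharp:=\Big\{h=\sigma+\sum_{i=1}^m\lambda_i(1-z_i^{2r})\;:\;\sigma\in\Sigma[z]_r,\ \lambda\in\R^m_+,\ h_i\equiv1\ \forall i\Big\},
\]
and let $\val_r^\sharp$ be the supremum of $\int fh\,d\mu$ over this set. Its members are nonnegative on $\bK$ and define couplings in $\Pi$. The associated SDP differs from that of \cite{dKKP} only by $m$ nonnegative scalar variables.

\begin{theorem}\label{thm:repair}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] For arbitrary marginals on $[-1,1]$ and every $1$-Lipschitz cost $f$, we have $0\le\val-\val^\sharp_r\le C/r$, where $C$ depends only on $m$.
\item[(b)] Under (A1), we have $\val-\val_r^\sharp\le C/r^2$.
\item[(c)] Under (A1) and (A2), every polynomial density $h$ of degree at most $2r$ with exact marginals satisfies $\val-\int fh\,d\mu\ge c/r^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $c_mr<1$, then $h=1$ proves (a) and (b). Otherwise, apply Lemma~\ref{lem:sos} with $\epsilon=1$ to an optimal coupling, so that $\Omega=c_mr$ and $\tau=r^{-2}$. All marginals of $g+\tau\sum_i(1-z_i^{2r})$ are constant. After normalization we obtain $h\in\cH_r^\sharp$ with $\|h-H\|_1\le2(C_m+m)/r^2$. Now (a) follows from~\eqref{eq:move}, and (b) from Lemma~\ref{lem:second}. Part (c) is Lemma~\ref{lem:uncert} with $R=B=1$ and $\epsilon=0$.
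\end{proof}

No remedy of this kind exists for unbounded marginals. Suppose that $\mu_i$ has unbounded support and that a polynomial density $h$ has degree $n\ge1$ in $z_i$. Its leading coefficient is a nonzero polynomial in $z_{-i}$ that cannot change sign on the support of $\mu_{-i}$. That support is a product of infinite sets, so the coefficient has a nonzero integral. Hence $h_i$ also has degree $n$, and $h_i\not\equiv1$. For unbounded marginals, a tolerance is therefore unavoidable.

\section{Unbounded marginals and moment determinacy}\label{sec:tails}
We now remove all restrictions on the degree. Recall that $\mu_i$ is \emph{determinate} if no other measure on $\R$ has the same moments, and \emph{indeterminate} otherwise. Compactly supported, Gaussian and exponential distributions are determinate, whereas lognormal distributions are not \cite{Heyde}. We need three classical facts.
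\begin{enumerate}
\item[(F1)] If $\mu_i$ is determinate, then the polynomials are dense in $L^2(\mu_i)$ \cite[\S2.3]{Akh}.
\item[(F2)] If $\mu_i$ is indeterminate with orthonormal polynomials $p_n$, then for every $\eta>0$ there is $C_\eta$ such that $\mathcal K(x):=\sum_n|p_n(x)|^2\le C_\eta e^{\eta|x|}$ for all $x\in\mathbb C$ \cite[\S2.4]{Akh}.
\item[(F3)] An entire function that is $O(e^{\eta|x|})$ for every $\eta>0$ and bounded on $\R$ is constant \cite[\S6.2]{Boas}.
\end{enumerate}

\subsection{The attainable couplings}
Assume that the support of each $\mu_i$ has a finite accumulation point, as is the case if $\mu_i$ has no atoms. Let $I$ be the set of indices with indeterminate marginals, and let $D$ be its complement. Denote by $\Pi_D$ the set of couplings $\PP_D\otimes\bigotimes_{i\in I}\mu_i$, where $\PP_D$ is an arbitrary coupling of the $\mu_i$, $i\in D$.

\begin{lemma}\label{lem:indet}
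Let $i\in I$, and let $h^{(n)}$ be SOS densities of any degrees such that $h_i^{(n)}d\mu_i\to d\mu_i$ weakly. Then $\delta_i(h^{(n)})\to0$.
\end{lemma}
\begin{proof}
Let $Q_n$ be the vector polynomial associated with $h^{(n)}=\sum_jq_{n,j}^2$. The squared norms of its coefficients in the orthonormal polynomial basis sum to $\int h^{(n)}d\mu=1$. By the Cauchy--Schwarz inequality, $\|Q_n(x)\|^2\le\mathcal K(x)$ on $\mathbb C$. The polynomials
\[
\Gamma_n(x,x'):=\sum_j\int q_{n,j}(x,y)\,q_{n,j}(x',y)\,d\mu_{-i}(y)
\]
thus satisfy $|\Gamma_n(x,x')|^2\le\mathcal K(x)\mathcal K(x')$ on $\mathbb C^2$. By (F2) and Montel's theorem, every subsequence has a further subsequence that converges locally uniformly to an entire function $\Gamma$ with the same bound. It suffices to prove the claim along the latter subsequence.

For real $x$ we have $\Gamma_n(x,x)=h_i^{(n)}(x)$. Weak convergence of the marginals gives $\Gamma(x,x)=1$ on the support of $\mu_i$, and hence everywhere by the identity theorem. The inequality $\Gamma_n(x,0)^2\le\Gamma_n(x,x)\Gamma_n(0,0)$, valid for real $x$, then shows that $|\Gamma(x,0)|\le1$ on $\R$. By (F2) and (F3), $\Gamma(\cdot,0)$ is constant and thus equal to $1$. Consequently,
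\[
\|Q_n(x)-Q_n(0)\|^2=\Gamma_n(x,x)-2\Gamma_n(x,0)+\Gamma_n(0,0)\to0
\]
locally uniformly on $\R$.

For fixed $a<\infty$, the first integral in~\eqref{eq:delta} therefore tends to zero. The second tends to $2\mu_i(\{|x|>a\})$, because $h_i^{(n)}$ integrates to one and converges to $1$ uniformly on $[-a,a]$. Letting $a\to\infty$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:dicho}
A coupling $\PP\in\Pi$ is a weak limit of distributions $h\cdot d\mu$ with SOS densities if and only if $\PP\in\Pi_D$.
\end{theorem}
\begin{proof}
Suppose that $h^{(n)}d\mu\to d\PP$ weakly. Lemmas~\ref{lem:delta} and~\ref{lem:indet} give $\|h^{(n)}-A_Ih^{(n)}\|_1\to0$. The distribution with density $A_Ih^{(n)}$ is the product of $\bigotimes_{i\in I}\mu_i$ and the joint marginal of $h^{(n)}d\mu$ on the coordinates in $D$. Passing to the limit shows that $\PP\in\Pi_D$.

Conversely, let $\PP\in\Pi_D$, and apply the smoothing of Section~\ref{sec:smooth} to $\PP_D$. By~\eqref{eq:smooth} and~\eqref{eq:move}, we obtain densities $H$ with exact marginals that depend only on the coordinates in $D$, and $H\,d\mu\to d\PP$ weakly as $\Omega\to\infty$. By (F1), the polynomials are dense in $L^2(\bigotimes_{i\in D}\mu_i)$. If polynomials $q$ converge to $\sqrt H$ in this space, then $q^2/\int q^2d\mu\to H$ in $L^1(\mu)$. A diagonal argument finishes the proof.
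\end{proof}

\begin{corollary}\label{cor:limit}
For every bounded continuous cost $f$,
\[
\lim_{\epsilon\downarrow0}\ \lim_{r\to\infty}\val_{r,\epsilon}=\max_{\PP\in\Pi_D}\E_\PP f(z).
\]
\end{corollary}
\begin{proof}
Nearly optimal distributions for tolerances $\epsilon_n\to0$ form a tight sequence. Its limit points lie in $\Pi$, and hence in $\Pi_D$. Conversely, the SOS densities constructed in the preceding proof have marginal errors that tend to zero in $L^1$.
\end{proof}

\subsection{Lognormal marginals}
If at most one marginal is determinate, then $\Pi_D=\{\mu\}$. For lognormal marginals we can determine how quickly independence is forced.

\begin{theorem}\label{thm:logn}
Let $\log z_i$ be normal with standard deviation $v_i>0$ under $\mu_i$, and order the coordinates so that $v_1\le\cdots\le v_m$. Put $\ell:=\sqrt{2\log(1/\epsilon)}$. There are $c,C>0$, depending only on $\mu$, such that for all sufficiently small $\epsilon>0$,
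\[
c\,e^{-v_2\ell}\le\sup_{r\ge1}\Delta_{r,\epsilon}\le C\,\ell\,e^{-v_2\ell}.
\]
\end{theorem}
\begin{proof}
After rescaling the coordinates, we may assume that each $\log z_i$ has mean zero.

\emph{Lower bound.} Apply Lemma~\ref{lem:example} to the first two coordinates with $r=\lceil\ell/(2v_2)\rceil$. Since $\|z_i\|_{L^{2r}(\mu)}=e^{rv_i^2}$, we have $M\le Ce^{rv_2^2}$. Therefore
\[
\theta\ge c\exp\big(-\ell^2/(4r)-rv_2^2\big)\ge c\,e^{-v_2\ell}.
\]
As $\epsilon\downarrow0$, we have $\theta\to0$ and $\epsilon=e^{-\ell^2/2}=o(\theta)$, which gives the claim.

\emph{Upper bound.} Let $h\in\cH_{r,\epsilon}$ for any $r$, fix $i\ge2$, and write $v=v_i$ and $p=h_i-1$. The entire function $\Phi(\omega):=p(e^\omega)e^{-\omega^2/(2v^2)}$ decays rapidly in every horizontal strip. It satisfies $\int_\R|\Phi|\le v\sqrt{2\pi}\,\epsilon$ and $|\Phi(u\pm2\pi\ii)|=e^{2\pi^2/v^2}|\Phi(u)|$ for real $u$. Cauchy's formula on the strip $|\operatorname{Im}\omega|<2\pi$ gives $|\Phi(\omega)|\le C\epsilon$ for $|\operatorname{Im}\omega|\le\pi$. Together with the maximum principle in the unit disc, this yields
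\[
|p(x)|\le C\epsilon\exp\Big(\frac{\log^2\max\{1,|x|\}}{2v^2}\Big)\qquad\forall x\in\mathbb C,
\]
with $C$ independent of the degree.

Set $R:=e^{v\ell}$, and assume that $\ell\ge4$. For real $t$ we have $\|Q(t)\|^2=1+p(t)$. Hence $\log\|Q(t)\|\le C$ if $|t|\le R$. If $|t|=Rs$ with $s\ge1$, then
\[
\log\|Q(t)\|\le C+\frac{2v\ell\log s+\log^2s}{4v^2}\le C+C\ell\sqrt s .
\]
In each half-plane, the logarithm of the modulus of a scalar polynomial is bounded by the Poisson integral of its boundary values. We apply this to the inner product of $Q$ with an arbitrary unit vector. For real $x,u$ with $|x|\le R/2$, we obtain
\[
\log\|Q(x+\ii u)\|\le C+C\ell|u|\int_{|t|>R}\frac{\sqrt{|t|/R}}{t^2}\,dt\le C+C\ell|u|/R .
\]
Thus $\|Q\|\le C$ on the rectangle $|x|\le R/2$, $|u|\le R/\ell$. Cauchy's estimate gives $\|Q'(x)\|\le C\ell/R$ for real $|x|\le R/4$. Now~\eqref{eq:delta} with $a=R/4$ and Markov's inequality show that
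\[
\delta_i(h)\le\frac{C\ell}R\,\E_\mu z_i+\epsilon+C\mu_i(\{x>R/4\})\le C\ell e^{-v_i\ell}\le C\ell e^{-v_2\ell}
\]
for small $\epsilon$. Finally, Lemma~\ref{lem:delta} gives $\|h-1\|_1\le2\sum_{i\ge2}\delta_i(h)+\|h_1-1\|_1$, which proves the claim.
\end{proof}

\section{Risk aggregation revisited}\label{sec:risk}
The experiment in \cite[\S7.2]{dKKP} bounds the probability that $z_1+z_2\ge10$ for two lognormal losses. Their location parameters are $-0.3$ and $0.4$, and their scale parameters are $0.8$ and $0.5$. With the product of the marginals as reference measure, the values reported under exact distribution matching increase from $0.0017$ at $r=0$ to $0.0023$ at $r=5$. Our results have three consequences for this example.
\begin{enumerate}
\item By Theorem~\ref{thm:rigid}, the exact optimal value is the same for all $r$. It is the probability under independence, that is, the entry for $r=0$. The reported increase must be numerical. Indeed, the value $0.0023$ exceeds the value $0.0021$ reported for second-order moment matching, which is a relaxation.
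\item Solver tolerances are a plausible cause, although we have not rerun the experiment. For $\epsilon=10^{-8}$, the scale $e^{-v_2\ell}$ in Theorem~\ref{thm:logn} is about $0.008$.
\item Higher degrees do not help. By Lemmas~\ref{lem:delta} and~\ref{lem:indet}, any tightening of the marginal constraints that forces weak convergence of the marginals drives the worst-case probability to its value under independence, whatever the degrees. This includes histogram matching with ever finer bins on an ever larger range. In contrast, the comonotone coupling $z=(e^{-0.3+0.8W},e^{0.4+0.5W})$, with $W$ standard normal, satisfies $z_1+z_2>10$ whenever $W\ge2.4$. This event has probability above $0.008$, so the limiting model understates the worst case by a factor of more than four.
\end{enumerate}

\section{Conclusions}\label{sec:concl}
We have determined how much dependence an SOS density can carry when its marginals are prescribed. For modeling purposes, the findings are as follows.
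\begin{enumerate}
\item The marginal tolerance is a parameter of the model. At a fixed degree, it sets the size of the ambiguity set, and tolerance zero leaves only independence.
\item On a box, an exponentially small tolerance suffices for the rate $\Theta(1/r^2)$ under (A1) and (A2). The enlarged set $\cH_r^\sharp$ attains this rate with exact marginals.
\item Indeterminate marginals such as the lognormal force independence at all degrees as the tolerance vanishes. They can be handled by first mapping each coordinate to a bounded interval, provided that the moments of the transformed problem are computable.
\end{enumerate}
Some questions remain open.
\begin{enumerate}
\item We have not determined the best constants in Theorem~\ref{thm:trade}, nor its analogue for unbounded determinate marginals. The two bounds in Theorem~\ref{thm:logn} differ by a factor of order $\ell$.
\item Theorem~\ref{thm:dicho} does not cover marginals whose support has no finite accumulation point, where the identity theorem is not available.
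\end{enumerate}

\end{document}
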